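# Stein's Identity Attains the Exact Minimax Risk of Hessian Estimation in High-Dimensional Black-Box Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu (2021) uses Stein's identity to estimate a Hessian from three noisy zeroth-order (ZO) queries, where 2SPSA needs four. We ask how far this estimator is from the best possible use of the same budget. Suppose that the fourth derivative of the loss on $\mathbb R^d$ has Euclidean norm at most $L$, and that the noise is Gaussian with variance $\sigma^2$. We prove that the minimax squared Frobenius error, over all adaptive procedures with $n$ queries, is
$$(1+o(1))\,\frac{L\sigma d^{3/2}}{\sqrt{6n}}\qquad\text{as } d\to\infty \text{ and } \frac{n}{d^2\log d}\to\infty .$$
A Gaussian Stein estimator attains this value once the center query is replaced by feedback and the trace is estimated separately. In high dimension the three-query estimator loses a factor of exactly $3$, and 2SPSA loses a factor of at least $4$. The Gaussian is not the best Stein density in any fixed dimension, but no other design improves its leading constant. We also find the sharp order of the risk in $d$ and $n$ under Zhu's weaker smoothness assumption.

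**Keywords:** Hessian estimation; Stein's identity; minimax risk; adaptive design; gradient-free methods

## 1. Introduction

Second-order stochastic approximation relies on a Hessian reconstructed from noisy loss values. Let $f:\mathbb R^d\to\mathbb R$ be the loss, with $d\ge2$, and let a query at $x$ return $F(x)=f(x)+\varepsilon$ with fresh noise. We move the point of interest to the origin, so the target is $H=\nabla^2f(0)$.

Draw $u\sim N(0,I)$, fix a differencing stepsize $c>0$, and write $F^\pm=F(\pm cu)$ and $F^0=F(0)$. Zhu (2021) considers the estimators
$$
\hat H=\frac{Y}{c^2}(uu^\top-I),\qquad
Y=\begin{cases}F^+&\text{(a)}\\ F^+-F^0&\text{(b)}\\ (F^++F^-)/2&\text{(c)}\\ (F^++F^--2F^0)/2&\text{(d)}\end{cases}\tag{1}
$$
and recommends (1d) over the four-query 2SPSA estimator of Spall (2000). That paper ends by suggesting other perturbation distributions and importance sampling.

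How much could these changes, or any others, gain? To answer this we compute
$$
R_n(\mathcal F)=\inf_{\hat H}\ \sup_{f\in\mathcal F}\ \mathbb E\|\hat H-H\|^2,\tag{2}
$$
where $\mathcal F$ is a smoothness class, $\|\cdot\|$ is the Frobenius norm, and the infimum is over all procedures with $n$ queries.

### 1.1 Why Ask for an Exact Constant?

After tuning, all of the estimators above have squared error of order $n^{-1/2}$. Going from four queries to three changes only a constant, and fewer queries per draw need not mean a smaller error per query. A lower bound with an unspecified constant cannot say whether anything is left to gain.

### 1.2 Perspectives on Adaptivity and Dimension

A procedure in (2) may choose each query anywhere in $\mathbb R^d$, using all earlier answers and its own randomness. Its output may be any measurable function of the data. In particular, it may learn approximate eigenvectors of $H$ and then probe along them.

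The unknown has about $d^2/2$ coordinates. For large $d$, a Gaussian prior therefore satisfies norm constraints almost deterministically, which is the mechanism behind Pinsker's (1980) theorem. The new difficulty is to find losses for which no query, even one along an eigenvector, is more informative than a typical Gaussian query. Lemma 3 supplies them.

### 1.3 Prior Work on Hessian Estimation Using ZO Queries

**Estimators.** Gaussian Hessian estimators appear in Bhatnagar (2007) and Balasubramanian and Ghadimi (2022), as well as in Zhu (2021). Wang (2023) and Feng and Wang (2023) use spherical and orthogonal directions and refine the bias bounds. Qiu et al. (2026) reduce the variance with baselines. The feedback we use follows an idea of Spall (2009), and it amounts to a least-mean-squares recursion.

**Lower bounds.** Lam, Li and Zhang (2021) show that central differences are nearly minimax for gradients. Yu et al. (2024) find the minimax order for strongly convex optimization with a Lipschitz Hessian. Akhavan, Louati and Tsybakov (2026) find the optimal rate in $n$ for minimizing a derivative, with a gap in $d$. We know of no earlier lower bound for (2) that is sharp in $d$ on the classes below, and of no exact constant. Our use of the van Trees inequality for a Pinsker-type bound follows Gill and Levit (1995).

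### 1.4 Overview and Contribution

Sect. 2 describes the estimator, Sect. 3 states the theory, and Sect. 4 concludes. Appendix A contains the proofs. The contributions are as follows.

1. We determine the exact high-dimensional value of (2) under a Euclidean bound on the fourth derivative (Theorems 1–2).
2. We show that an efficient procedure must put almost all its queries in the thin shell where Gaussian perturbations lie (Corollary 1).
3. We find the order of (2) under Zhu's assumption and under an operator-norm assumption (Theorem 3).
4. We compute the efficiency of each estimator in (1), and bound that of 2SPSA (Theorem 4). We also show that the optimality of the Gaussian needs the limit $d\to\infty$ (Proposition 1).

## 2. Motivation, Description, and Implementation

### 2.1 Where the Stein Estimator Loses Accuracy

By Stein's identity, each estimator in (1) has mean $H_c=\mathbb E\nabla^2f(cu)$. Write $A^\circ=A-(\operatorname{tr}A)I/d$ for the traceless part of a matrix.

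**Lemma 1 (Sharp Bias).** *Let $u$ be rotation invariant with $\mathbb E\|u\|^2=d$. Let $f\in C^4$ satisfy $\|\nabla^4f\|\le L$ everywhere, in the Euclidean norm. Then*
$$
\|(H_c-H)^\circ\|^2\le\frac{d+4}{24}c^4L^2,\qquad \|H_c-H\|^2\le\frac{d+2}{12}c^4L^2 .
$$
*The second bound is attained by $f^\star(x)=L\|x\|^4/\sqrt{192\,d(d+2)}$.*

Thus a single coordinate, the trace, doubles the worst-case squared bias when $d$ is large. It can be estimated separately at negligible cost.

The other loss comes from the center query. Its role is to remove the unknown level $f(0)$, but at a fixed budget it makes the noise variance of (1d) $9/2$ times that of (1c). Subtracting a running quadratic model removes the level without this cost.

### 2.2 Algorithmic Form

Draw independent $u_k\sim N(0,I)$, query $F_k^\pm=F(\pm cu_k)$, and update
$$
\begin{aligned}
\delta_k&=\tfrac12(F_k^++F_k^-)-\bar f_k-\tfrac{c^2}{2}\langle\bar H_k,\,u_ku_k^\top-I\rangle,\\
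\bar f_{k+1}&=\bar f_k+w_k\delta_k,\\
\bar H_{k+1}&=\bar H_k+w_k\,c^{-2}\delta_k\,(u_ku_k^\top-I).
\end{aligned}\tag{3}
$$
This applies (1c) to the residual of the current model. With $P=1+d(d+1)/2$ and $K=162P$, the weights are
$$
z_0=\frac1n,\qquad w_k=\frac1{K+z_k},\qquad z_{k+1}=\frac{z_k}{1-w_k}.\tag{4}
$$
They are nearly constant at first and later behave like $1/k$.

### 2.3 Implementation Aspects

**Algorithm 1 (Stein Estimator with Feedback and Trace Correction).** Given $n$, $L$ and $\sigma$, set
$$
c^8=\frac{24\,d\sigma^2}{nL^2},\qquad m=\Big\lceil\frac{n}{12\,d^{4/3}}\Big\rceil,\qquad b^8=\frac{864\,\sigma^2}{dmL^2}.\tag{5}
$$
Each occurrence of $F$ below is a fresh query.

1. **Initialize.** For $i\le j$, let
$$(\bar H_0)_{ij}=(\bar H_0)_{ji}=\frac1{4c^2}\sum_{a,a'\in\{\pm1\}}aa'F(ace_i+a'ce_j).$$
Let $\bar f_0=F(0)+\frac{c^2}2\operatorname{tr}\bar H_0$.
2. **Estimate the trace.** Let $\hat T$ be the average of $m$ independent copies of $b^{-2}\sum_i[F(be_i)+F(-be_i)-2F(0)]$.
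3. **Iterate.** Run (3) for $N=\lfloor(n-3dm-2d(d+1)-1)/2\rfloor$ steps.
4. **Output** $\bar H_N^\circ+\hat TI/d$.

The query points do not depend on the answers. Each step of (3) costs $O(d^2)$ operations, and its two queries are the ones used by the central gradient estimator.

### 2.4 Notation Conventions

**Norms.** For any array, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean norm and inner product of its entries. The spectral norm is $\|\cdot\|_{\rm op}$. We write $T[v]$ for a symmetric tensor with one index contracted against $v$.

**Miscellaneous.** The letter $C$ denotes an absolute constant that may change between occurrences. We set
$$
R_n^\star=\frac{L\sigma d^{3/2}}{\sqrt{6n}},\qquad \epsilon_{n,d}=d^{-1/3}+\frac{d^2\log n}{n}.
$$

## 3. Minimax Theory

### 3.1 Model Assumptions

The first three assumptions are alternatives. In each, $f\in C^4$ and the bound holds for all $x$ and all unit vectors.

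**A.1 (Euclidean Bound).** $\|\nabla^4f(x)\|\le L$. Call this class $\mathcal F$.

**A.1′ (Lipschitz Third Derivative).** $\|\nabla^4f(x)[v]\|\le L$. Call this class $\mathcal F'$.

**A.1″ (Operator Bound).** $|\nabla^4f(x)[v_1,v_2,v_3,v_4]|\le L$. Call this class $\mathcal F''$.

**A.2 (Noise).** The noises are i.i.d. $N(0,\sigma^2)$ and independent of the procedure's randomness.

**A.3 (Budget).** $n\ge C_0d^2\log d$, for a sufficiently large absolute constant $C_0$.

**Comments on assumptions.** Zhu (2021) measures derivative tensors in the Euclidean norm. In that convention, A.1 is the bounded-fourth-derivative condition of 2SPSA, and A.1′ is Zhu's Lipschitz condition. The upper bound under A.1′ extends to losses whose third derivative is merely Lipschitz, by mollification and Fatou's lemma.

Nothing is assumed about the derivatives of order at most three. Each class therefore contains every quadratic, and order $d^2$ queries are needed for a finite risk. The upper bounds use only the independence, mean and variance of the noise.

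### 3.2 Attainable Risk

**Lemma 2 (Variance of the Recursion).** *Assume A.1–A.3, and run steps 1 and 3 with any $c>0$. Then $\mathbb E\|\bar H_N-H_c\|^2\le W$ and $\|\mathbb E\bar H_N-H_c\|^2\le4W/n^2$, where*
$$
W=(1+C\epsilon_{n,d})\,\frac{d^2(\sigma^2+Cc^8L^2)}{nc^4}.
$$

**Theorem 1 (Upper Bound).** *Under A.1–A.3, the mean squared error of Algorithm 1 is at most $(1+C\epsilon_{n,d})R_n^\star$.*

### 3.3 Exact Lower Bound

The hard losses are rescalings of $h(q,s)$, where $q=x^\top Ax/2$, $s=\|x\|^2/2$, and $A$ is a random traceless matrix. Three quantities matter:

- $h_q(0,0)$ sets the size of the unknown Hessian.
- $\|\nabla^2h\|$ controls the leading term of the fourth derivative of the loss.
- $|s\,h_q|$ controls the information in a query.

The obvious choice is $q$ times a radial cutoff. However, $q$ is comparable to $s$ along the extreme eigenvectors of $A$, so bending the cutoff adds a leading-order term to the fourth derivative. The following profile avoids this loss. Its shape was suggested by the minimal $C^{1,1}$ extensions of Wells (1973); see also Azagra, Le Gruyer and Mudarra (2018).

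**Lemma 3 (Extremal Profile).** *There is a compactly supported $h\in C^1(\mathbb R^2)$, odd in $q$ and zero for $|s|\ge2\sqrt2$, such that*
$$
\nabla h\text{ is 1-Lipschitz},\qquad h_q(0,0)=2,\qquad |s\,h_q(q,s)|\le1\ \text{ for all }(q,s).
$$
*The last inequality is strict unless $|s|=1$.*

**Theorem 2 (Lower Bound).** *Under A.2, for every $n\ge1$,*
$$R_n(\mathcal F)\ge(1-Cd^{-1/4})R_n^\star .$$
*Consequently $R_n(\mathcal F)/R_n^\star\to1$ whenever $d\to\infty$ and $n/(d^2\log d)\to\infty$.*

**Corollary 1 (Where the Queries Must Go).** *For each $\delta\in(0,1)$ there are $\epsilon>0$ and $d_0$ such that the following holds under A.2 for $d\ge d_0$. Let $c$ be as in (5). Suppose that, for every $f\in\mathcal F$, a procedure spends in expectation at least $\delta n$ queries outside the shell*
$$\{x:(1-\delta)c^2d\le\|x\|^2\le(1+\delta)c^2d\}.$$
*Then its worst-case risk is at least $(1+\epsilon)R_n^\star$.*

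In particular, no post-processing makes a scheme efficient if it spends a fixed share of its queries at the center.

### 3.4 Rates Under Weaker Smoothness

**Theorem 3 (Sharp Orders).** *Under A.2–A.3, up to absolute constants and for every $d\ge2$,*
$$
R_n(\mathcal F)\asymp\frac{L\sigma d^{3/2}}{\sqrt n},\qquad
R_n(\mathcal F')\asymp\frac{L\sigma d^{2}}{\sqrt n},\qquad
R_n(\mathcal F'')\asymp\frac{L\sigma d^{5/2}}{\sqrt n}.
$$
*Algorithm 1 attains these orders when it is run with $L$, $\sqrt d\,L$ and $dL$, respectively.*

### 3.5 Comparison with the Three-Query Estimator and 2SPSA

With independent Rademacher vectors $\Delta$ and $\tilde\Delta$, a draw of 2SPSA is the symmetric part of
$$
\frac{F(c\Delta+\tilde c\tilde\Delta)-F(-c\Delta+\tilde c\tilde\Delta)-F(c\Delta)+F(-c\Delta)}{2c\tilde c}\,\tilde\Delta\Delta^\top .
$$

Without feedback, the variance depends on the low-order derivatives. We therefore compare on the losses in $\mathcal F$ with $f(0)=0$ and $\|\nabla^jf(0)\|\le B$ for $j=1,2,3$, where $B>0$ is fixed. For large $n$, this subclass contains the hard losses of Theorem 2.

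For a given scheme, let $Q_n$ be the worst-case risk on this subclass of a convex combination of independent draws using at most $n$ queries. We minimize it over all deterministic stepsizes and weights.

**Theorem 4 (Efficiencies).** *Assume A.2 and fix $d$. Let $\nu=1,\,4,\,1,\,9/2$ for (1a), (1b), (1c), (1d), respectively. Then*
$$
\lim_{n\to\infty}\frac{Q_n}{R_n^\star}=\sqrt{2\nu}\;\frac{\sqrt{(d+1)(d+2)}}{d}.
$$
*For 2SPSA, $Q_n/R_n^\star\ge4\sqrt{(d+1)/(d+2)}$ for every $n\ge4$.*

| Scheme | Queries per draw | Risk divided by minimax risk |
|---|---|---|
| 2SPSA | 4 | at least $4$ |
| (1d) | 3 | $3$ |
| (1b) | 2 | $2\sqrt2$ |
| (1a), (1c) | 1, 2 | $\sqrt2$, using $f(0)=0$ |
| Algorithm 1 | 2 | $1$ |

*Table 1: Comparison as $n\to\infty$ and then $d\to\infty$.*

For large $n$, Theorem 4 shows that (1d) beats 2SPSA whenever $3(d+2)<4d$, that is, for all $d\ge7$. This supports Zhu's preference between the two.

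Stein's identity also allows a general density $p$, with $uu^\top-I$ replaced by $\nabla^2p(u)/p(u)$. The noise variance is then proportional to
$$I_2(p)=\int\frac{\|\nabla^2p\|^2}{p},$$
a higher-order Fisher information of the kind studied by Lions and Toscani (1995). The Gaussian has $I_2=d(d+1)$.

**Proposition 1 (Fixed Dimension).** *For every $d\ge2$ there is a smooth, positive, rotation-invariant density with identity covariance and $I_2(p)<d(d+1)$. Using it strictly lowers each of the four limits in Theorem 4.*

## 4. Summary and Concluding Remarks

Under A.1, Gaussian perturbations with one stepsize extract asymptotically all that a high-dimensional black box reveals about the traceless part of its Hessian. Other distributions, importance sampling, adaptive queries and nonlinear post-processing can improve only lower-order terms of the worst-case risk.

These results concern a fixed point, with $L$ and $\sigma$ known. The constants in the remainder terms have not been optimized. Three questions remain open: (i) the exact constants under A.1′ and A.1″, where we obtain only the order; (ii) the true size of the remainder in Theorem 2; and (iii) the corresponding theory along moving iterates.

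## Appendix A. Supplementary Proofs

### Proof of Lemma 1

For a $C^2$ function $G$, the divergence theorem gives
$$
\operatorname*{avg}_{\|x\|=R}G-G(0)=\int_0^R\frac td\operatorname*{avg}_{\|x\|\le t}\Big(\sum_k\partial_k^2G\Big)\,dt .
$$
Apply this to $G=\nabla^2f$ with $R=c\|u\|$, and take expectations. The weights are nonnegative and have total mass $\mathbb ER^2/(2d)=c^2/2$. Hence
$$H_c-H=\tfrac{c^2}2\operatorname{Tr}T,\qquad(\operatorname{Tr}T)_{ij}=\sum_kT_{ijkk},$$
where $T$ is an average of values of $\nabla^4f$. In particular $\|T\|\le L$.

For symmetric $A$, define the symmetric tensor
$$
(S_A)_{ijkl}=A_{ij}I_{kl}+A_{ik}I_{jl}+A_{il}I_{jk}+I_{ij}A_{kl}+I_{ik}A_{jl}+I_{il}A_{jk}.
$$
Then $\langle T,S_A\rangle=6\langle\operatorname{Tr}T,A\rangle$ for every symmetric $T$, and $\operatorname{Tr}S_A=(d+4)A+(\operatorname{tr}A)I$. Thus $\|S_A\|^2=6[(d+4)\|A\|^2+(\operatorname{tr}A)^2]$, and Cauchy–Schwarz gives
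$$
\langle\operatorname{Tr}T,A\rangle^2\le\frac{L^2}6\big[(d+4)\|A\|^2+(\operatorname{tr}A)^2\big].
$$
Maximizing over traceless unit $A$ gives the first bound. Using $(\operatorname{tr}A)^2\le d\|A\|^2$ gives the second.

Finally, $\nabla^4\|x\|^4=4S_I$ has squared norm $192d(d+2)$, and the bias for $\|x\|^4$ is $4c^2(d+2)I$. This gives equality for $f^\star$. ∎

### Proof of Lemma 2

**Regression form.** On the space of pairs (scalar, symmetric matrix), which has dimension $P$, put
$$
\psi(u)=\Big(1,\frac{uu^\top-I}{\sqrt2}\Big),\qquad
\beta_k=\Big(\bar f_k,\frac{c^2\bar H_k}{\sqrt2}\Big),\qquad
\beta^*=\Big(\mathbb Ef(cu),\frac{c^2H_c}{\sqrt2}\Big).
$$
Since $\operatorname{Var}(u^\top Au)=2\|A\|^2$, we have $\mathbb E\,\psi\otimes\psi=\mathrm{Id}$. Stein's identity says $\beta^*=\mathbb E[f(cu)\psi(u)]$. Therefore the remainder
$$r(u)=\tfrac12[f(cu)+f(-cu)]-\langle\psi(u),\beta^*\rangle$$
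satisfies $\mathbb E[r\psi]=0$.

With $E_k=\beta_k-\beta^*$ and $\psi_k=\psi(u_k)$, recursion (3) reads
$$
E_{k+1}=E_k+w_k\big(r(u_k)+\bar\varepsilon_k-\langle\psi_k,E_k\rangle\big)\psi_k,\tag{6}
$$
where $\bar\varepsilon_k$ is independent noise of variance $\sigma^2/2$.

**Moments.** Let $G(u)$ be a centered vector-valued $C^1$ function such that $G$ and $\nabla G$ have polynomial growth. Put $X=(\mathbb E\|G\|^4)^{1/2}$ and $X'=(\mathbb E\|\nabla G\|^4)^{1/2}$. Apply the Gaussian Poincaré inequality $\operatorname{Var}g\le\mathbb E\|\nabla g\|^2$ to $\|G\|^2$ and to the coordinates of $G$. It gives
$$X^2=\operatorname{Var}\|G\|^2+(\mathbb E\|G\|^2)^2\le4XX'+X'^2,$$
so $X\le5X'$.

The functions $r$ and $\nabla^2r$ are centered by construction, and $\nabla r$ and $\nabla^3r$ are centered because $r$ is even. Also $\|\nabla^4r\|\le c^4L$. Four applications give $(\mathbb Er^4)^{1/2}\le625c^8L^2$.

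Gaussian hypercontractivity gives $(\mathbb EQ^4)^{1/2}\le9\,\mathbb EQ^2$ for polynomials $Q$ of degree at most two. Summing over coordinates, $(\mathbb E\|\psi\|^4)^{1/2}\le9P$. For fixed $E$, Cauchy–Schwarz then yields
$$
\mathbb E\big[\|\psi\|^2(r-\langle\psi,E\rangle)^2\big]\le18P\big(625c^8L^2+9\|E\|^2\big).
$$
Let $M_k=\mathbb E\|E_k\|^2$ and $V=P(\sigma^2/2+11250\,c^8L^2)$. From (6),
$$
M_{k+1}\le(1-2w_k+Kw_k^2)M_k+w_k^2V,\qquad \mathbb EE_{k+1}=(1-w_k)\mathbb EE_k.\tag{7}
$$

**Initialization.** The loss differs from its cubic Taylor polynomial by at most $L\|x\|^4/24$, and the differences in step 1 are exact on cubics. Each entry of $c^2(\bar H_0-H)$ therefore has mean square at most $C(\sigma^2+c^8L^2)$. Likewise,
$$|\mathbb Ef(cu)-f(0)-\tfrac{c^2}2\operatorname{tr}H|\le Cd^2c^4L.$$
Together with Lemma 1 and A.3, these bounds give
$$M_0\le Cd^4(\sigma^2+c^8L^2)\le nV=V/z_0.$$

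**Solving the recursion.** The coefficient of $M_k$ in (7) is nonnegative. If $M_k\le V/z_k$, then (4) gives
$$
M_{k+1}\le\frac V{z_k}\big(1-2w_k+(K+z_k)w_k^2\big)=\frac V{z_k}(1-w_k)=\frac V{z_{k+1}}.
$$
Hence $M_N\le V/z_N$. Moreover $\mathbb EE_N=(z_0/z_N)\mathbb EE_0$, so $\|\mathbb EE_N\|^2\le(z_0/z_N)\,V/z_N$.

Each step increases $z_k+K\log z_k$ by at least $z_kw_k+Kw_k=1$. Each step increases $z_k$ by at most $1$, so $z_N\le n$. It follows that $z_N\ge N-2K\log n$, and therefore
$$
2z_N\ge n-\tfrac14nd^{-1/3}-Cd^2\log n\ge n/2
$$
by A.3. Thus $n/(2z_N)\le1+C\epsilon_{n,d}$ and $z_0/z_N\le4/n^2$. Both claims follow on multiplying by $2/c^4$ and using $2P=d^2+d+2$. ∎

### Proof of Theorem 1

The squared error splits as
$$\|(\bar H_N-H)^\circ\|^2+(\hat T-\operatorname{tr}H)^2/d.$$

With $c$ from (5), Lemma 1 gives $U:=\|(H_c-H)^\circ\|^2\le\frac12(1+4/d)R_n^\star$. Since $c^8L^2=24d\sigma^2/n$, Lemma 2 gives $W\le\frac12(1+C\epsilon_{n,d})R_n^\star$. Expanding the square around $H_c$,
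$$
\mathbb E\|(\bar H_N-H)^\circ\|^2\le U+W+\frac4n\sqrt{UW}\le(1+C\epsilon_{n,d})R_n^\star .
$$

The estimate $\hat T$ has bias at most $db^2L/12$ and variance $6d\sigma^2/(mb^4)$. By (5),
$$
\frac1d\,\mathbb E(\hat T-\operatorname{tr}H)^2\le L\sigma\sqrt{\frac d{6m}}\le\sqrt{12}\,d^{-1/3}R_n^\star .
$$
Adding the two bounds proves the theorem. ∎

### Proof of Lemma 3

Let $\ell=\sqrt{(q-2)^2+s^2}$, and define the $C^1$ function
$$
\Phi(\ell)=\begin{cases}2-\ell^2/2,&\ell\le\sqrt2,\\ (2\sqrt2-\ell)_+^2/2,&\ell\ge\sqrt2.\end{cases}
$$
On the quadrant $q,s\ge0$, set
$$
h(q,s)=\begin{cases}
q(2-s),&q+s\le2,\ q\le s&\text{(region I)},\\
2-\ell^2/2,&q+s\le2,\ s\le q&\text{(region II)},\\
\Phi(\ell),&q+s\ge2&\text{(region III)}.
\end{cases}
$$
Extend $h$ to be odd in $q$ and even in $s$.

**The pieces match to first order.**

- The formulas in I and II differ by $(q-s)^2/2$, which vanishes with its gradient on their common edge.
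- On the edge between II and III we have $\ell\le\sqrt2$, so the formulas coincide.
- The edge between I and III consists of the points $(q,2-q)$ with $0\le q\le1$. There $2\sqrt2-\ell=\sqrt2\,q$, and both formulas have value $q^2$ and gradient $(q,-q)$.
- We have $h=0$ on $q=0$ and $h_s=0$ on $s=0$, so both reflections are $C^1$.

The support claim and $h_q(0,0)=2$ are immediate.

**Curvature.** The Hessian has eigenvalues $\pm1$ in I and equals $-I$ in II. In III its eigenvalues are $\Phi''(\ell)$ and $\Phi'(\ell)/\ell$, which lie in $[-1,1]$. Since $h$ is $C^1$ and piecewise smooth, $\nabla h$ is 1-Lipschitz.

**Information.** In I, $0\le sh_q=s(2-s)\le1$. In II, $0\le sh_q=s(2-q)\le s(2-s)\le1$. In III,
$$
|sh_q|=\ell|\Phi'(\ell)|\cdot\frac{s|q-2|}{\ell^2}\le2\cdot\frac12=1.
$$
Equality in III requires $\ell=\sqrt2$ and $s=|q-2|$. So in every region, equality forces $s=1$. ∎

### Proof of Theorem 2

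The traceless symmetric matrices form a Euclidean space of dimension $D=d(d+1)/2-1\ge d^2/2$. In this space, let
$$\mathcal A=\{A:\|A\|^2\le d,\ \|A\|_{\rm op}\le8\}.$$

**Step 1: the hard losses.** For $0<\eta\le1$, let $\tilde h$ be the convolution of $h$ with a fixed smooth radial mollifier scaled to radius $\eta$. Then $\tilde h$ is odd in $q$, vanishes for $|s|\ge4$, and satisfies
$$
\|\nabla\tilde h-\nabla h\|\le\eta,\qquad\|\nabla^2\tilde h\|^2\le2,\qquad\|\nabla^3\tilde h\|\le C/\eta,\qquad\|\nabla^4\tilde h\|\le C/\eta^2 .
$$
In particular,
$$\alpha:=\tilde h_q(0,0)\ge2-\eta,\qquad |s\tilde h_q|\le|sh_q|+4\eta\le\gamma:=1+4\eta.$$

For $A\in\mathcal A$, put $g_A(x)=\tilde h(x^\top Ax/2,\|x\|^2/2)$. This function is even and has $g_A(0)=0$. Since $\tilde h_s(0,0)=0$, its Hessian at the origin is $\alpha A$. Its gradient with respect to $A$ is $\tilde h_q\,(xx^\top/2)^\circ$, so
$$
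\|\nabla_Ag_A(x)\|\le\gamma\qquad\text{for all }x.\tag{8}
$$

**Step 2: their smoothness.** Write $A_1=A$, $A_2=I$ and $v_a=A_ax$. On the support of $g_A$ we have $\|v_a\|\le C$. By the chain rule, $\nabla^4g_A$ is a sum of three groups of terms:

- three index permutations of $\sum_{a,b}\tilde h_{ab}\,A_a\otimes A_b$, one for each pairing of the four indices;
- six index permutations of $\sum_{a,b,e}\tilde h_{abe}\,A_a\otimes v_b\otimes v_e$;
- the tensor $\sum_{a,b,e,e'}\tilde h_{abee'}\,v_a\otimes v_b\otimes v_e\otimes v_{e'}$.

The matrices $A_1$ and $A_2$ are orthogonal to each other and have squared norm at most $d$. Each term in the first group thus has squared norm at most $d^2\|\nabla^2\tilde h\|^2\le2d^2$. The inner product of two different pairings is a bounded combination of traces $\operatorname{tr}(A_aA_eA_bA_{e'})$, each at most $8^4d$ in absolute value. The first group therefore has squared norm at most $6d^2+Cd$.

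The other two groups have norms at most $C\sqrt d/\eta$ and $C/\eta^2$. Hence
$$
\|\nabla^4g_A\|\le\Gamma:=\sqrt6\,d+C\big(\sqrt d/\eta+1/\eta^2\big).\tag{9}
$$
For any $\rho>0$, the loss $f_A(x)=\lambda\rho^4g_A(x/\rho)$ with $\lambda=L/\Gamma$ lies in $\mathcal F$. Its Hessian at the origin is $\alpha\lambda\rho^2A$.

**Step 3: a prior.** Let $G$ be a centered isotropic Gaussian on the traceless symmetric matrices, with density $\phi$ and coordinate variance $v=d/D\le2/d$. Gaussian concentration gives
$$\mathbb P(\|G\|>\sqrt d+1)\le e^{-1/(2v)}\le e^{-d/4}.$$
The unit sphere has a $\frac14$-net of at most $9^d$ points, and $\|G\|_{\rm op}\le2\max|y^\top Gy|$ over that net. Since $\operatorname{Var}(y^\top Gy)\le v$,
$$\mathbb P(\|G\|_{\rm op}>8)\le2\cdot9^de^{-4d}\le e^{-d}.$$

Consider the 1-Lipschitz function $t(A)=\max\{\|A\|/\sqrt d,\ \|A\|_{\rm op}/8\}$. Let $\chi$ equal $1$ for $t\le1+d^{-1/2}$, equal $0$ for $t\ge1+2d^{-1/2}$, and be linear in $t$ in between. Then $\chi$ is $\sqrt d$-Lipschitz, and
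$$Z^2:=\mathbb E\chi(G)^2\ge1-e^{-d/4}-e^{-d}\ge\tfrac14.$$
The square root of the Fisher information of the density $\chi^2\phi/Z^2$ is
$$
\frac2Z\big\|\nabla(\chi\sqrt\phi)\big\|_{L^2}\le\frac1Z\Big(\frac D{\sqrt d}+2\sqrt d\Big).
$$
Shrink this distribution by the factor $1+2d^{-1/2}$. The result is a Lipschitz density $\pi$, supported in $\mathcal A$, with
$$
\int\frac{\|\nabla\pi\|^2}{\pi}\le J:=(1+Cd^{-1/2})^2\,\frac{D^2}d.\tag{10}
$$

**Step 4: the van Trees argument.** Draw $A\sim\pi$ and run any procedure of finite worst-case risk on $f_A$. Given the procedure's random seed, each query $x_i$ is a function of the earlier answers. The density of the answers is a product of Gaussian densities with means $f_A(x_i)$. The score of the joint density with respect to $A$ is therefore
$$
\mathcal S=\nabla\log\pi(A)+\sigma^{-2}\sum_{i=1}^n\varepsilon_i\nabla_Af_A(x_i).
$$
These terms are orthogonal in $L^2$, because each $\varepsilon_i$ is centered and independent of $A$, $x_i$ and the past. By (8) and (10),
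$$
\mathbb E\|\mathcal S\|^2\le J+\sigma^{-2}\sum_i\mathbb E\|\nabla_Af_A(x_i)\|^2\le J+\frac{n\lambda^2\rho^8\gamma^2}{\sigma^2}.\tag{11}
$$

Let $\hat A=\hat H^\circ/(\alpha\lambda\rho^2)$. Integrating by parts in $A$, with the seed and answers held fixed, gives $\mathbb E\langle\hat A-A,\mathcal S\rangle=D$. There is no boundary term, since $\pi$ is Lipschitz and compactly supported. By Cauchy–Schwarz,
$$\mathbb E\|\hat A-A\|^2\ge D^2/\mathbb E\|\mathcal S\|^2.$$

Choose $\rho$ so that $\lambda\rho^4=\sigma\sqrt{J/n}/\gamma$. The right side of (11) is then $2J$, and
$$
\mathbb E\|\hat H-H\|^2\ge\frac{\alpha^2\lambda^2\rho^4D^2}{2J}
=\frac{\alpha^2L\sigma D^2}{2\gamma\Gamma\sqrt{Jn}}
\ge\frac{\alpha^2}{4\gamma(1+Cd^{-1/2})}\cdot\frac{L\sigma d^{5/2}}{\Gamma\sqrt n}.\tag{12}
$$

Take $\eta=d^{-1/4}$. Then $\alpha^2/(4\gamma)\ge1-Cd^{-1/4}$ and $\Gamma\le\sqrt6\,d\,(1+Cd^{-1/4})$, which proves the lower bound. The limit follows from Theorem 1, since $\epsilon_{n,d}\to0$ in the stated regime. ∎

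### Proof of Corollary 1

Keep the choices of the last proof. As $d\to\infty$, uniformly in $n$,
$$4\rho^4=\frac{4\Gamma\sigma\sqrt J}{L\gamma\sqrt n}=(1+o(1))\,c^4d^2.$$
For large $d$, a query outside the shell therefore has $|s-1|\ge\delta/2$, where $s=\|x\|^2/(2\rho^2)$. By Lemma 3 and compactness, $|sh_q|\le\gamma_\delta$ at such points, for some $\gamma_\delta<1$.

The bound $2J$ in (11) thus improves to $[2-\delta(1-\gamma_\delta^2)+o(1)]J$. This raises (12) by a factor bounded away from $1$. ∎

### Proof of Theorem 3

**Lower bounds.** Take $\eta=1$ in the proof of Theorem 2, so that $\alpha\ge1$ and $\gamma=5$. Inequality (12) holds for each class, provided $\Gamma$ bounds $\nabla^4g_A$ in the norm of that class.

- For $\mathcal F$, (9) gives $\Gamma\le Cd$.
- For $\mathcal F'$, contracting a term of Step 2 with a unit vector leaves at most one matrix factor. Thus $\Gamma\le C\sqrt d$.
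- For $\mathcal F''$, contracting with four unit vectors leaves only bounded factors. Thus $\Gamma\le C$.

**Upper bounds.** Theorem 1 covers $\mathcal F$. It also covers $\mathcal F'$, because A.1′ implies $\|\nabla^4f\|\le\sqrt d\,L$.

Under A.1″, run Algorithm 1 with $\tilde L=dL$. The tensor $T$ in the proof of Lemma 1 has $\|\operatorname{Tr}T\|_{\rm op}\le dL$, so $\|H_c-H\|^2\le c^4d\tilde L^2/4$.

Next, $\|\nabla^4f\|\le d^{3/2}L=\sqrt d\,\tilde L$. Lemma 2 applies with this bound, and $c^8d\tilde L^2=24d^2\sigma^2/n\le C\sigma^2$. Hence $W\le Cd^2\sigma^2/(nc^4)$.

The analysis of $\hat T$ uses only $|\partial_i^4f|\le\tilde L$. All three contributions are at most $C\tilde L\sigma d^{3/2}/\sqrt n$. ∎

### Proof of Theorem 4

**Stein estimators.** We have $\mathbb E\|uu^\top-I\|^2=d(d+1)$. If a draw uses $j$ queries, the noise contributes $(\nu/j)\sigma^2d(d+1)/c^4$ to its variance.

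Consider $N\le n/j$ draws with convex weights $a_k$ and squared stepsizes $t_k$, and put $t=\sum_ka_kt_k$. By Cauchy–Schwarz and Jensen's inequality,
$$
N\sum_k\frac{a_k^2}{t_k^2}\ge\Big(\sum_k\frac{a_k}{t_k}\Big)^2\ge\frac1{t^2}.\tag{13}
$$
On $f^\star$, the bias of draw $k$ is $t_k$ times a fixed matrix. The risk on $f^\star$ is therefore at least
$$
\frac{(d+2)L^2t^2}{12}+\frac{\nu\sigma^2d(d+1)}{nt^2}\ge L\sigma\sqrt{\frac{\nu\,d(d+1)(d+2)}{3n}}.\tag{14}
$$

Conversely, use equal weights and the common value $c^2=t$ that minimizes (14). Lemma 1 bounds the squared bias by the first term. For $c\le1$, the noiseless part of $Y$ is $O(c(1+\|u\|^4))$, uniformly on the subclass. Its contribution to the variance is thus $O(c^2)$ times that of the noise. Since $c\to0$ as $n\to\infty$, (14) is attained asymptotically. Dividing by $R_n^\star$ gives the stated limit.

**2SPSA.** By symmetry, the mean of a draw is the symmetric part of
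$$(c\tilde c)^{-1}\,\mathbb E\big[f(c\Delta+\tilde c\tilde\Delta)\,\tilde\Delta\Delta^\top\big].$$
Put $t=c^2+\tilde c^2$, so that $\|c\Delta+\tilde c\tilde\Delta\|^4=(td+2c\tilde c\,\Delta^\top\tilde\Delta)^2$. Only the cross term is odd in $\Delta$, and $\mathbb E[(\Delta^\top\tilde\Delta)\tilde\Delta\Delta^\top]=I$. The mean on $\|x\|^4$ is therefore $4tdI$.

The symmetric part of $\tilde\Delta\Delta^\top$ has mean squared norm $d(d+1)/2$. The noise variance of a draw is thus
$$\frac{\sigma^2d(d+1)}{2c^2\tilde c^2}\ge\frac{2\sigma^2d(d+1)}{t^2}.$$
Apply (13) with $N\le n/4$, letting $t$ again denote the weighted average. The risk on $f^\star$ is at least
$$
\frac{d^2L^2t^2}{12(d+2)}+\frac{8\sigma^2d(d+1)}{nt^2}\ge4\sqrt{\frac{d+1}{d+2}}\;R_n^\star .
$$
This is the claimed bound. ∎

### Proof of Proposition 1

The functions $1$, $\|x\|^2$ and $\|x\|^4$ are linearly independent. Hence there is a smooth, compactly supported, radial $\zeta$ with
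$$\int\zeta=\int\|x\|^2\zeta=0,\qquad\int\|x\|^4\zeta=1.$$
Let $p_0$ be the standard Gaussian density. For small $a$, the function $p_a=p_0+a\zeta$ is a positive rotation-invariant density with identity covariance.

With $S=xx^\top-I$,
$$
\frac{d}{da}I_2(p_a)\Big|_{a=0}=\int\big(2\langle S,\nabla^2\zeta\rangle-\|S\|^2\zeta\big).
$$
Two integrations by parts turn the first term into $2d(d+1)\int\zeta=0$. Since $\|S\|^2=\|x\|^4-2\|x\|^2+d$, the derivative equals $-1$. So $I_2(p_a)<d(d+1)$ for small $a>0$.

The density $p_a$ is Gaussian outside a compact set, so Stein's identity holds for it, and Lemma 1 applies. The proof of Theorem 4 for the Stein estimators then goes through with $d(d+1)$ replaced by $I_2(p_a)$. ∎
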